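\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Near Monotonicity of Accuracy for the Training of Deep Networks in the Kernel Regime, and Its Failure on Flat Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether decreasing the cross-entropy loss improves accuracy when the loss is not small. We study deep ReLU networks in the kernel regime, trained from zero logits on data of fixed dimension $d$, with near ties broken at random on an arbitrarily small scale. Suppose that the data have no flat portions, a condition that does not involve the labels and that large random samples from a bounded density satisfy with high probability. Then at every time outside $O(\eps^{-2})$ intervals of the form $[t,\Lambda(1+t)]$, accuracy is within $\eps$ of its best earlier value, and even of the best value of any classifier within reach of training. The factor $\Lambda$ is independent of the labels and of the sample size. For arbitrary data and $d\ge3$ the same holds with intervals $[t,\Lambda(1+t)^{d/2}]$, and such long intervals do occur: on data concentrated near a hyperplane, the training error at time $t_0$ can nearly double and stay there from time $Ct_0$ to time $t_0^{d/2}$. For two classes and a general kernel we give a necessary and sufficient condition for the intervals to be short: the softmax of a classifier must be close, on the data, to a classifier of comparable norm.
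\end{abstract}

\section{Introduction}

A classifier is trained by lowering a loss, and it is judged by its accuracy. This article is about the relation between the two over the whole course of training. We begin with the notation needed to state the question.

An object $x$ has a class $i\in\{1,\dots,K\}$. A classifier assigns to it a vector of logits $X(x)\in\R^K$, which the softmax $\rho_k(X)=e^{X_k}/\sum_le^{X_l}$ turns into probabilities. With $\E$ and $\PP$ referring to the training data, the loss, the margin and the accuracy are
\[
L(X)=-\E\log\rho_i(X(x)),\qquad \delta X=X_i(x)-\max_{k\ne i}X_k(x),\qquad \acc(X)=\PP(\delta X>0).
\]
Berlyand, Jabin and Safsten \cite{BJS} asked why a decrease of $L$ should improve accuracy, including when $L$ is far from zero, and which features of the data decide the matter. They showed that \emph{high} accuracy persists under conditions on the margins. They derived one of these conditions from a doubling condition on slabs in the data space, and pointed to flat portions of the data as a possible cause of instability. Shmalo \cite{Sh} made the doubling condition uniform and treated more activations. Both works show that the loss is small and then use $1-\acc\le L/\log2$.

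The following observations show what is missing when the loss is not small.
\begin{itemize}
\item A binary classifier that is right $75\%$ of the time, and reports this probability, has loss $0.56$. The inequality above then allows its error to rise to $81\%$.
\item Comparisons with the Bayes classifier \cite{BJM}, and the consistency theorems built on them \cite{JLT}, become informative once the loss is close to its infimum over all functions. A wide network may cross many plateaus before that.
\item Within a restricted family, such as linear classifiers, the minimizer of a convex loss can be much less accurate than other members \cite{LS,BLSS}.
\item Large drops of accuracy do happen. Gusev, Golikov and Yarotsky \cite{GGY} observe them in experiments, and prove that they occur in linear networks with squared loss and vanishing initialization. For linear least squares with isotropic inputs they bound the drop by the final error.
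\end{itemize}
So the question is \emph{how often accuracy can fall, and for how long}. We give bounds on both for deep ReLU networks in the kernel regime, at every level of accuracy and for arbitrary labels. Throughout, near ties between logits are broken at random on a scale $\eta$, which may be as small as one likes. There are two steps.
\begin{itemize}
\item[i.] For any kernel, we reduce the question to one label-free quantity: the norm needed to reproduce, on the data, the softmax of a classifier of given norm. A deficit of $\eps$ in accuracy forces the loss to fall by $c\eps^2$ within a time set by this quantity. For two classes, conversely, some labeling keeps a deficit for that long (Theorem \ref{thm:criterion}).
\item[ii.] For ReLU networks on $d$-dimensional data, we estimate this quantity. If the data have no flat portions, a deficit at time $t$ forces the fall of the loss before time $\Lambda(1+t)$ (Theorem \ref{thm:main}). For arbitrary data and $d\ge3$ the time is $\Lambda(1+t)^{d/2}$, and data near a hyperplane show that this exponent is optimal (Theorem \ref{thm:flat}).
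\end{itemize}
Since the loss can fall by only $\log K$ in total, accuracy is monotone up to $\eps$ outside $O(\eps^{-2})$ intervals of time. To our knowledge, no such statement was known for the training of a deep network.

The closest idea in the literature is due to B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN}. They show that a global loss minimizer among networks of size $n$ is multicalibrated for all but a few $n$, since networks are closed under composition and the loss is bounded. We borrow this count of loss decrements, along with the passage from calibration to other performance measures \cite{GHKRW}. Their result does not concern a training algorithm. Along training, the relevant size is a Sobolev norm, and Sobolev spaces of high order behave badly under nonlinear composition \cite{Da,Bo}. Most of our work goes into showing when the geometry of the data repairs this. We use adaptive polynomial approximation in the manner of Birman and Solomyak \cite{BS}, and an integration by parts from Bourdaud \cite{Bo}. Our condition on the data is a variant, allowing atoms, of the absolute decay of Kleinbock, Lindenstrauss and Weiss \cite{KLW}. The counterexample rests on the principle that kernels act like polynomial models on a small scale \cite{BU}.

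We close with the practical content of the results, and their limits.
\begin{itemize}
\item The condition on the data can be certified from nearest-neighbor distances (Section \ref{sec:verify}).
\item Near monotonicity passes to sufficiently wide finite networks trained by gradient flow on a finite training set, for all time. For $N$ samples from a bounded density it passes to the test accuracy, up to time $cN^{(d+1)/d}$.
\item We do not treat stochastic gradients, or training that changes the tangent kernel by an unbounded factor. The constant $\Lambda$ grows with $d$, and we do not know whether the count $\eps^{-2}$ is optimal.
\end{itemize}

\section{Main results}

\subsection{Mathematical formulation}

\subsubsection{Data and networks}\label{sec:networks}

Let $\Omega$ be the closed unit ball of $\R^d$. A dataset is a probability law for $(x,i)\in\Omega\times\{1,\dots,K\}$. We write $\nu$ for the law of $x$ and $T$ for its support, and we call the conditional law of $i$ given $x$ the \emph{labeling}. A \emph{finite training set} is the case where $T$ is finite, with weights $\nu(x)$, and $i$ is a function of $x$.

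A network with $D\ge2$ hidden layers of width $m$ computes
\[
z^1=W^1\tilde x,\qquad z^{l+1}=\sqrt{2/m}\;W^{l+1}\relu(z^l)\quad(1\le l\le D),\qquad \tilde x=(x,1).
\]
The parameters $\alpha=(W^1,\dots,W^{D+1})$ start as independent standard Gaussians. As in \cite{COB}, the logits are $z^{D+1}\in\R^K$ minus its initial value. As $m\to\infty$, gradient flow on $\alpha$ becomes the flow $\dot X=-\nabla L(X)$ in $\HH^K$, where $\HH$ is the reproducing kernel Hilbert space of the tangent kernel $\Theta$ (see \cite{JGH} and Section \ref{sec:width}).

The kernel $\Theta$ is homogeneous in $\tilde x$, and on the unit sphere of $\R^{d+1}$ its space is the Sobolev space of order $(d+1)/2$ (\cite[Corollary 3]{BB}, \cite[Appendix B.4]{HHLS}). Since $x\mapsto\tilde x/|\tilde x|$ is a smooth embedding,
\begin{equation}\label{eq:sobolev}
\HH=H^s(\Omega),\qquad s=\frac{d+1}2,\qquad\text{with equivalent norms.}
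\end{equation}
Except in Corollary \ref{cor:width}, this is all that we use about the network. If the inputs lie on a smooth embedded copy of $\Omega$ in a larger space, the trace theorem gives \eqref{eq:sobolev} again, so $d$ may be the intrinsic dimension. We write $\|\cdot\|$ for the norms of $\HH$ and $\HH^K$. Unless stated otherwise, constants $C$ depend only on $\HH$.

\subsubsection{Training, accuracy, and deficit}

We write $L(t)$ for $L(X(t))$, and similarly for other quantities.

\begin{definition}
Let $\beta\ge1$. A \emph{$\beta$-descent} is a locally absolutely continuous curve in $\HH^K$ with $X(0)=0$ and
\[
-\frac{d}{dt}L(t)\ge\frac1\beta\max\big\{\|\dot X(t)\|^2,\ \|\nabla L(X(t))\|^2\big\}\quad\text{for almost every }t.
\]
\end{definition}

Gradient flow is a $1$-descent. Gradient descent with step at most $1/(2\operatorname{Lip}\nabla L)$, interpolated linearly, is a $5$-descent. The flow of a time-dependent kernel lying between $\Theta/\beta$ and $\beta\Theta$ is a $\beta$-descent. Since $L(0)=\log K$, the Cauchy--Schwarz inequality gives
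\begin{equation}\label{eq:reach}
\|X(t)\|^2\le\beta t\log K.
\end{equation}

For $\eta>0$ let
\[
\acc_\eta(X)=\E\,\rho_i\big(X(x)/\eta\big).
\]
This is the expected accuracy after adding $\eta$ times a standard Gumbel vector to the output bias. We define the \emph{deficit}
\[
\df(t)=\max\big\{\acc_\eta(Y):\ Y\in\HH^K,\ \|Y\|^2\le\beta t\log K\big\}-\acc_\eta(t).
\]
The maximum is attained by weak compactness, and $\df$ is continuous. By \eqref{eq:reach}, the competitors $Y$ include all earlier states $X(t_0)$, and everything that any other $\beta$-descent could reach by time $t$.

\subsection{Preliminary remarks}

\subsubsection{Ordinary accuracy}

As in \cite{BJS}, the good and bad sets are $G_\xi=\{\delta X>\xi\}$ and $B_{-\xi}=\{\delta X\le-\xi\}$. From $1-Ke^{-\delta X/\eta}\le\rho_i(X/\eta)\le e^{\delta X/\eta}$ we get
\begin{equation}\label{eq:ties}
\PP(G_\xi)-Ke^{-\xi/\eta}\le\acc_\eta(X)\le1-\PP(B_{-\xi})+e^{-\xi/\eta}.
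\end{equation}
Thus, with $\xi=\eta\log(K/\eps)$, the bound $\df(t)<\eps$ implies
\[
\PP(B_{-\xi}(t))\le1-\PP(G_\xi(t_0))+3\eps\qquad\text{for all }t_0\le t.
\]
In particular $\acc(t)\ge\acc(t_0)-3\eps$, up to the mass of objects with $|\delta X|\le\xi$ at one of the two times.

\subsubsection{Why flatness matters}

Let $\sigma(z)=1/(1+e^{-z})$. The function $f=x_d/h$ has squared norm of order $h^{-2}$, so it is within reach at time $h^{-2}$. The function $\sigma(f)$ changes across a layer of thickness $h$ and has squared norm of order $h^{1-2s}=h^{-d}$. If the layer contains few objects, a gentler function replaces $\sigma(f)$ on the data. If it contains many, then between the times $h^{-2}$ and $h^{-d}$ the network is confined to polynomials of low degree across the layer, and it has the defects of a linear classifier.

\subsection{Statements}

\subsubsection{A condition on the data that ensures near monotonicity}

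For $x\in T$ let $\ell(x)$ be the distance from $x$ to $T\setminus\{x\}$.

\begin{definition}\label{def:flat}
The measure $\nu$ has \emph{no flat portions}, with constants $A\ge1$, $\gamma\in(0,1]$ and $m_0\ge0$, if there are a Borel set $T'\subset T$ with $\nu(T')\ge1-m_0$ and a probability measure $\mu$ on $\R^d$ such that
\begin{equation}\label{eq:flat}
\nu\big\{x\in T'\cap B(z,r):\ |(x-z)\cdot v|\le\theta r,\ \ \ell(x)\le\theta r\big\}\le A\theta^\gamma\mu(B(z,r))
\end{equation}
for all $z\in T$, all unit vectors $v$, and all $r,\theta\in(0,1]$.
\end{definition}

The restriction on $\ell(x)$ exempts slabs thinner than the local spacing of the data. This lets finite sets satisfy the condition with constants independent of their size.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sobolev}. Let $0<\eps<1$ and $0<\eta\le\eps/(4\log K)$, and suppose that $\nu$ has no flat portions, with $m_0\le\eps/(16K)$. Put $\Lambda=C\beta\eta^{-2}(AK/\eps)^{C}$, where $C$ depends only on $\HH$ and $\gamma$. For every labeling and every $\beta$-descent:
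\begin{itemize}
\item[(a)] if $\df(t)\ge\eps$, then $L(t)-L\big(\Lambda(1+t)\big)\ge\eps^2/(48\beta)$;
\item[(b)] there are at most $48\beta\eps^{-2}\log K$ intervals $[t_j,\Lambda(1+t_j)]$ outside of which $\df(t)<\eps$, and in particular
\[
\acc_\eta(t)>\acc_\eta(t_0)-\eps\qquad\text{for all }t_0\le t.
\]
\end{itemize}
\end{theorem}

\begin{corollary}[Finite width]\label{cor:width}
Let a finite training set satisfy the hypotheses of Theorem \ref{thm:main}, and take the intervals given there for gradient flow. Train the network of Section \ref{sec:networks} by $\dot\alpha\in-\partial L(\alpha)$, where $\partial$ is the Clarke subdifferential. With probability tending to $1$ as $m\to\infty$, we have $\acc_\eta(t)\ge\acc_\eta(t_0)-2\eps$ for all $t\in[0,\infty)$ outside these intervals and all $t_0\le t$.
\end{corollary}

\begin{corollary}[Test accuracy]\label{cor:test}
Assume \eqref{eq:sobolev} and fix $\eps,\eta,\beta$ as in Theorem \ref{thm:main}. Let the training set consist of $N$ independent samples, equally weighted, from a law whose $x$-marginal has density at most $B_0$. There are $\Lambda,c,N_0>0$, depending only on $\HH,K,\eps,\eta,\beta,B_0$, such that for $N\ge N_0$ the following holds with probability at least $1-\eps$. Conclusions (a) and (b) hold for every $\beta$-descent. For $t\le cN^{(d+1)/d}$ outside the intervals, the deficit computed with the test accuracy is less than $3\eps$.
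\end{corollary}

The time $N^{(d+1)/d}$ is the natural limit. It is the order of the squared norm of $N$ disjoint bumps of radius $N^{-1/d}$, with which the network can begin to memorize label noise.

\subsubsection{Arbitrary data and flat data}

\begin{theorem}\label{thm:flat}
Assume \eqref{eq:sobolev} and $d\ge3$.
\begin{itemize}
\item[(i)] Let $\eps,\eta$ be as in Theorem \ref{thm:main}. For every dataset, conclusions (a) and (b) hold with $\Lambda(1+t)^{d/2}$ in place of $\Lambda(1+t)$, where now $\Lambda$ depends only on $\HH,K,\eps,\eta,\beta$.
\item[(ii)] Let $K=2$, $0<a\le1/2$ and $0<\delta<1$. There are $\xi,C_1>0$ such that for every large $t_0$ there is a finite training set on which gradient flow satisfies
\[
\PP(G_\xi(t_0))\ge1-a-\delta,\qquad \PP(B_{-\xi}(t))\ge2a-\delta\quad\text{for all }t\in[C_1t_0,\ t_0^{d/2}],
\]
while $L(C_1t_0)-L(t_0^{d/2})\le\delta$. All its objects, with at most one exception, lie within $C_1t_0^{-1/2}$ of a hyperplane.
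\end{itemize}
\end{theorem}

\begin{remark}
For $a=1/2$, almost the whole training set is misclassified throughout $[C_1t_0,t_0^{d/2}]$. Given $\eps<1/2$, take $\delta$ and then $\eta$ small. By \eqref{eq:ties} the deficit exceeds $\eps$ on this interval, while the loss falls by less than $\eps^2/48$. Hence Theorem \ref{thm:main}(b) is false without a condition on the data, and the exponent $d/2$ in conclusion (a) of part (i) cannot be lowered.
\end{remark}

\subsubsection{An exact criterion}

Definition \ref{def:flat} is sufficient, and we do not claim that it is necessary. The property that decides the question is the following. With $|\cdot|_1$ the $\ell^1$ norm on $\R^K$, define the \emph{cost of the softmax}
\[
\Psi(R,\delta)=\sup_{\|Y\|^2\le R}\ \min\Big\{\|g\|^2:\ g\in\HH^K,\ \int|g-\rho(Y)|_1\,d\nu\le\delta\Big\}.
\]
The constraint set is closed and convex, and the minimum is $+\infty$ if it is empty. The cost depends on $\HH$ and $\nu$ but not on the labels.

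\begin{theorem}\label{thm:criterion}
Let $\HH$ be any reproducing kernel Hilbert space of continuous functions on $\Omega$ that contains the constants.
\begin{itemize}
\item[(i)] Let $0<\eps<1$ and $0<\eta\le\eps/(4\log K)$. Suppose that $\df(t)\ge\eps$ along a $\beta$-descent, and that $\tau=2\Psi(\beta t\eta^{-2}\log K,\eps/8)$ is finite. Then $L(t)-L(t+\tau)\ge\eps^2/(48\beta)$.
\item[(ii)] Let $K=2$, $0<\delta<1$ and $\eta>0$. There is $C_2=C_2(\delta,\eta,\|1\|)$ such that for every $\nu$, every $R\ge1$ and every $S<\Psi(R,\delta)$, there is a labeling, possibly noisy, for which gradient flow has $\df(t)\ge\delta/16$ for all $t\in[C_2R,\,S/C_2]$.
\end{itemize}
Consequently, let $K=2$ and consider any family of measures $\nu$. Conclusion (b) of Theorem \ref{thm:main} holds for gradient flow for all admissible $\eps,\eta$, with $\Lambda$ uniform over the family and over labelings, if and only if for every $\delta\in(0,1)$ the ratio $\Psi(R,\delta)/R$ is bounded uniformly over the family and over $R\ge1$.
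\end{theorem}

\subsection{How to verify the condition for a given dataset}\label{sec:verify}

In the first three cases below, $\gamma=1$ and $\mu$ is normalized Lebesgue measure on $B(0,2)$.
\begin{itemize}
\item \textbf{Bounded densities.} If $\nu$ has density at most $B_0$, then \eqref{eq:flat} holds with $A=CB_0$ and $m_0=0$.
\item \textbf{A nearest-neighbor test.} Suppose that $T$ is finite and $\nu(x)\le B_1\ell(x)^d$ on a set $T'$ of mass at least $1-m_0$, where $B_1\ge1$. Then \eqref{eq:flat} holds with $A=CB_1$. Indeed, for the points counted in \eqref{eq:flat}, the balls $B(x,\ell(x)/2)$ are disjoint and lie in a set of volume $C\theta r^d$.
\item \textbf{Random samples.} Among $N$ samples from a density bounded by $B_0$, a given point has $\ell(x)^d<1/(B_1N)$ with probability at most $B_0|\Omega|/B_1$. By Markov's inequality, the test is passed with probability at least $1-B_0|\Omega|/(B_1m_0)$, whatever $N$ is.
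\item \textbf{Doubling.} Let $S_w=\{x\in B(z,r):|(x-z)\cdot v|\le w\}$. Suppose that for some $\kappa>1$ and $0<\sigma_0\le\kappa-1$ we have $\nu(S_{\kappa w})\ge(1+\sigma_0)\nu(S_w)$ for all $z\in T$, all unit $v$, and $\kappa w\le r\le1$. Iteration gives \eqref{eq:flat} with $\mu=\nu$, $A=1+\sigma_0$ and $\gamma=\log(1+\sigma_0)/\log\kappa$. This is a scale-invariant analogue of the condition on truncated slabs in \cite{BJS}.
\end{itemize}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:flat} and \ref{thm:criterion}}

\subsection{Elementary estimates}

The loss is convex and continuously differentiable on $\HH^K$. For gradient flow, convexity gives $\frac{d}{dt}\frac12\|X-Z\|^2\le L(Z)-L(t)$. Since $L(t)$ decreases, we obtain the standard bound
\begin{equation}\label{eq:regret}
L(t)\le L(Z)+\frac{\|Z\|^2}{2t}\qquad(Z\in\HH^K).
\end{equation}
For a general descent we use the following substitute.

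\begin{lemma}\label{lem:descent}
Along a $\beta$-descent, let $\tau>0$ and $\Delta=L(t)-L(t+\tau)$. For all $Z\in\HH^K$,
\[
L(t)-L(Z)\le3\beta\Delta+\frac{\|Z-X(t)\|^2}{4\tau}.
\]
\end{lemma}

\begin{proof}
Some $t'\in[t,t+\tau]$ has $\|\nabla L(X(t'))\|^2\le\beta\Delta/\tau$. Also $\|X(t')-X(t)\|^2\le\beta\Delta\tau$. By convexity,
\[
L(t')-L(Z)\le\beta\Delta+\sqrt{\beta\Delta/\tau}\,\|Z-X(t)\|\le2\beta\Delta+\frac{\|Z-X(t)\|^2}{4\tau}.
\]
Add $L(t)-L(t')\le\Delta$.
\end{proof}

Next, a more accurate classifier supplies a direction in which the loss decreases.

\begin{lemma}\label{lem:direction}
For $X,Y\in\HH^K$ put $v=\rho(Y/\eta)-\rho(X/\eta)$. For all $\lambda\ge0$,
\[
L(X+\lambda v)\le L(X)-\lambda\big(\acc_\eta(Y)-\acc_\eta(X)-\eta\log K\big)+\lambda^2/2.
\]
\end{lemma}

\begin{proof}
Let $q=\rho(X)$ and $q'=\rho(X/\eta)$. The second derivative in $\lambda$ is an average of variances of the entries of $v$, so it is at most $1$. The first derivative at $\lambda=0$ is
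\[
\E\,[q\cdot v-v_i]=\E\,[q\cdot v]-\big(\acc_\eta(Y)-\acc_\eta(X)\big).
\]
Clearly $q\cdot\rho(Y/\eta)\le q_{\max}$. Since $X_{\max}-X_k\le\eta\log(1/q'_k)$,
\[
q\cdot q'=q_{\max}\sum_kq_k'e^{-(X_{\max}-X_k)}\ge q_{\max}-\eta\sum_kq'_k\log\frac1{q'_k}\ge q_{\max}-\eta\log K.
\]
Hence $q\cdot v\le\eta\log K$ pointwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}\label{sec:criterion}

\textbf{Part (i).} Let $X=X(t)$, let $Y$ attain the maximum in $\df(t)$, and define $v$ as in Lemma \ref{lem:direction}. Both $X/\eta$ and $Y/\eta$ have squared norm at most $\beta t\eta^{-2}\log K$. So there is $g\in\HH^K$ with $\|g\|^2\le2\tau$ and $\int|g-v|_1\,d\nu\le\eps/4$. Note that $\tau>0$, because $0$ does not approximate a softmax.

The loss of an object is $1$-Lipschitz in its logits for $|\cdot|_1$. Lemma \ref{lem:direction} therefore gives
\[
L(X+\lambda g)\le L(X)-\lambda\eps/2+\lambda^2/2.
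\]
Lemma \ref{lem:descent} with $Z=X+\lambda g$ yields $\lambda\eps/2-\lambda^2\le3\beta\Delta$. Take $\lambda=\eps/4$.

\smallskip
\textbf{Part (ii).} We may assume that the interval is nonempty, so that $S\ge C_2^2\ge\|1\|^2$. Choose $Y$ with $\|Y\|^2\le R$ for which the minimum defining $\Psi$ exceeds $S$, and let $\phi=\rho_1(Y)-\rho_2(Y)$.

If $w\in\HH$ and $\|w\|^2\le S$, then $g=(\frac{1+w}2,\frac{1-w}2)$ satisfies $\|g\|^2\le S$ and $|g-\rho(Y)|_1=|w-\phi|$. Thus $\phi$ is at distance at least $\delta$ in $L^1(\nu)$ from the ball $\|w\|^2\le S$. The Hahn--Banach theorem gives a function $r$ with $|r|\le1$ and $\int r(\phi-w)\,d\nu\ge\delta$ on this ball. Hence
\begin{equation}\label{eq:dual}
\int r\phi\,d\nu\ge\delta,\qquad\Big|\int rw\,d\nu\Big|\le\frac{\|w\|}{\sqrt S}\quad\text{for all }w\in\HH.
\end{equation}

Code the classes $1,2$ by $y=1,-1$. Choose the labeling with $\E[y\mid x]=b+r(x)/2$, where $b=\delta/8$. For $t\ge C_2R$ the classifier $\eta Y$ is a competitor, and
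\[
\acc_\eta(\eta Y)=\tfrac12+\tfrac12\E[y\phi]\ge\tfrac12-\tfrac b2+\tfrac\delta4.
\]

Now let $f=X_1(t)-X_2(t)$, so that $\|f\|^2\le2t$. We have
\[
L(t)=\int F(f)\,d\nu-\frac14\int rf\,d\nu,\qquad F(z)=\log\big(2\cosh(z/2)\big)-bz/2.
\]
The function $F$ is strictly convex and has a minimizer $z_b$. Apply \eqref{eq:regret} with the constant $Z=(z_b,0)$ and use \eqref{eq:dual}. For $t\in[C_2R,S/C_2]$ this gives
\[
\int\big(F(f)-F(z_b)\big)\,d\nu\le C'\big(1/t+\sqrt{t/S}\big)\le2C'/\sqrt{C_2},
\]
where $C'$ depends on $\delta$ and $\|1\|$. So for large $C_2$, the function $f$ is as close to $z_b$ in measure as we wish, and $|\int r\,d\nu|\le\|1\|/\sqrt S$ is as small as we wish. Therefore
\[
\acc_\eta(t)=\frac12+\frac12\int\Big(b+\frac r2\Big)\tanh\frac f{2\eta}\,d\nu\le\frac12+\frac b2+\frac\delta{16},
\]
and $\df(t)\ge\delta/4-b-\delta/16=\delta/16$.

\smallskip
\textbf{From (a) to (b), and the equivalence.} Suppose that $\df(t)\ge\eps$ always implies $L(t)-L(\Phi(t))\ge\eps^2/(48\beta)$, for some function $\Phi(t)>t$. Let $t_1$ be the first time with $\df\ge\eps$, and $t_{j+1}$ the first such time in $[\Phi(t_j),\infty)$. The intervals $[t_j,\Phi(t_j)]$ have disjoint interiors and $0\le L\le\log K$. So the process stops after at most $48\beta\eps^{-2}\log K$ steps, and $\df<\eps$ outside the intervals.

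If $\Psi(R,\eps/8)\le\Lambda_0R$ for $R\ge1$, part (i) allows us to take
\begin{equation}\label{eq:Phi}
\Phi(t)=\Lambda(1+t),\qquad\Lambda=1+2\Lambda_0\beta\eta^{-2}\log K.
\end{equation}
If instead $\Psi(R,\delta)/R$ is unbounded, part (ii) gives intervals in $[1,\infty)$ with unbounded ratio of endpoints on which $\df\ge\delta/16$. These cannot be covered by boundedly many intervals $[t_j,\Lambda(1+t_j)]$. \qed

\subsection{Upper bounds on the cost of the softmax}

From now on we assume \eqref{eq:sobolev} and set $p=d+1=2s$. Functions in $\HH$ are extended to $H^s(\R^d)$ by a fixed bounded operator. We pass through the space $W^{1,p}$, which is stable under Lipschitz maps. Two technical lemmas are proved in the appendix.

\begin{lemma}\label{lem:cover}
Let $\omega$ be a measure on $\R^d$ of mass at most $R$, where $R\ge1$. There are finitely many balls $B_j=B(x_j,r_j)$, with $r_j\le1/20$, such that the balls $4B_j$ have overlap at most $C$ and
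\[
r_j\,\omega(2B_j)\le1,\qquad\sum_j\frac1{r_j}\le CR.
\]
There are also nonnegative $\varphi_j\in C_c^\infty(2B_j)$ with $\sum\varphi_j\le1$ on $\R^d$, $\sum\varphi_j=1$ on $\Omega$, and $|\nabla^k\varphi_j|\le Cr_j^{-k}$ for $k\le d+1$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Suppose that $\nu$ has no flat portions. There is $c_0=c_0(d)\in(0,1)$ such that, if $0<b\le c_0$ and $\theta=b^{3^d}$, then for every ball $B$ of radius $r\le1$ and every polynomial $P$ of degree at most $d$,
\[
\nu\big\{x\in T'\cap B:\ |P(x)|<\theta\sup_B|P|,\ \ \ell(x)\le\theta r\big\}\le CAb^{\gamma/2}\mu(2B).
\]
\end{lemma}

We also use polynomial approximation. For $f\in H^s(\R^d)$ define the measure $dE_f=|\nabla^sf|^2dx$ if $d$ is odd, and
\[
dE_f=\Big(\int\frac{|\nabla^{d/2}f(x)-\nabla^{d/2}f(x')|^2}{|x-x'|^{d+1}}\,dx'\Big)dx
\]
if $d$ is even. Its mass is at most $C\|f\|^2$. By the Bramble--Hilbert lemma \cite{DS}, the Sobolev embedding and scaling, for each ball or cube $B$ of size $r$ there is a polynomial $P$ of degree less than $s$ with
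\begin{equation}\label{eq:BH}
\sup_B|f-P|^2\le Cr\,E_f(B).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $u$ be continuous on $\R^d$, with $|u|\le1$ and $\int|\nabla u|^p\le R$, where $R\ge1$. For $0<\delta<1$ there is $g\in\HH$ with $|g-u|\le\delta$ on $\Omega$ and $\|g\|^2\le C\delta^{-p}R$.
\end{lemma}

\begin{proof}
Morrey's inequality gives $(\operatorname{osc}_Bu)^p\le Cr\int_B|\nabla u|^p$ on balls of radius $r$. Apply Lemma \ref{lem:cover} with $\omega=C\delta^{-p}|\nabla u|^pdx$. Then $\operatorname{osc}_{2B_j}u\le\delta$, so $g=\sum u(x_j)\varphi_j$ is within $\delta$ of $u$ on $\Omega$.

By bounded overlap,
\[
\Big\|\sum c_j\varphi_j\Big\|_{H^n(\R^d)}^2\le C\sum|c_j|^2r_j^{d-2n}
\]
for $n=0$ and $n=d+1$. Complex interpolation gives the same bound at the midpoint $n=s$, where $d-2n=-1$. Hence $\|g\|^2\le C\sum1/r_j\le C\delta^{-p}R$.
\end{proof}

The next lemma is the only place in the proof of Theorem \ref{thm:main} where the data enter.

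\begin{lemma}\label{lem:truncate}
Suppose that $\nu$ has no flat portions. Let $M\ge1$, and let $\chi(z)=\max\{-M,\min\{z,M\}\}$. Let $f\in\HH$ with $\|f\|^2\le R$, where $R\ge1$, and let $0<\delta<1$. There is a Lipschitz function $u$ on $\R^d$ with
\[
\nu\{x\in T':|u-\chi(f)|>\delta\}\le\delta,\qquad\int|\nabla u|^p\le C(AM/\delta)^CR,
\]
where $C$ depends only on $\HH$ and $\gamma$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cover} with $\omega=C\delta^{-2}E_f$. By \eqref{eq:BH} there are polynomials $P_j$ with $|f-P_j|\le\delta$ on $2B_j$, and $\sum1/r_j\le C\delta^{-2}R$. Let $D_j=\sup_{2B_j}|P_j|$.

Take $b=c(\delta/A)^{2/\gamma}$ with $c=c(d,\gamma)$ small, and $\theta=b^{3^d}$. By Lemma \ref{lem:poly} and the bounded overlap of the $4B_j$, the set
\[
Z=\bigcup_j\big\{x\in T'\cap2B_j:\ |P_j(x)|<\theta D_j,\ \ \ell(x)\le2\theta r_j\big\}
\]
has $\nu(Z)\le\delta$.

We first flatten the polynomials that are too steep. Put
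\[
\lambda_j=\min\{1,M/(\theta D_j)\},\qquad u_j=\chi(\lambda_jP_j),\qquad u_0=\sum_{j}\varphi_ju_j .
\]
On $2B_j$ we have $|\nabla P_j|\le CD_j/r_j$, so $|\nabla u_j|\le CM/(\theta r_j)$. Consequently $|u_0|\le M$ and
\[
\int|\nabla u_0|^p\le C(M/\theta)^p\sum_jr_j^{d-p}=C(M/\theta)^p\sum_j\frac1{r_j}.
\]
Moreover $u_j=\chi(P_j)$ wherever $|P_j|\ge\theta D_j$. This is clear if $\lambda_j=1$, and otherwise $|P_j|\ge|\lambda_jP_j|\ge M$ there. It follows that $|u_0-\chi(f)|\le\delta$ at every $x\in T'\setminus Z$, except possibly at points such that $x\in2B_j$ and $\ell(x)>2\theta r_j$ for some $j$.

We correct these isolated points one by one. For each of them choose such a $j$, and add to $u_0$ the function
\[
\big(\chi(f(x))-u_0(x)\big)\max\Big\{0,\ 1-\frac{|\cdot-x|}{\theta r_j}\Big\}.
\]
Since $\theta r_j<\ell(x)/2$, these functions have disjoint supports and vanish at all other points of $T$. The integral of $|\nabla\cdot|^p$ for one of them is at most $CM^p/(\theta r_j)$, and at most $C\theta^{-d}$ of them are attached to each $j$. The resulting function $u$ is within $\delta$ of $\chi(f)$ on $T'\setminus Z$, and
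\[
\int|\nabla u|^p\le C(M/\theta)^p\sum_j\frac1{r_j}\le C(M/\theta)^p\delta^{-2}R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\|Y\|^2\le R$ with $R\ge1$. Put $\delta=\eps/(64K^3)$ and $M=\log(K/\delta)$. We have
\[
\rho_k(Y)=F\big((Y_l-Y_k)_{l\ne k}\big),\qquad F(z)=\Big(1+\sum_le^{z_l}\Big)^{-1}.
\]
The function $F$ takes values in $[0,1]$ and is $1$-Lipschitz for the maximum norm. Truncating its arguments to $[-M,M]$ changes it by at most $Ke^{-M}=\delta$.

Apply Lemma \ref{lem:truncate} to each $Y_l-Y_k$ to get functions $u_{kl}$, and put $U_k=F((u_{kl})_{l\ne k})$. Outside a set of mass at most $K^2\delta+m_0$, we have $|U_k-\rho_k(Y)|\le2\delta$ for all $k$. Also $|\nabla U_k|\le\max_l|\nabla u_{kl}|$. Lemma \ref{lem:smooth} gives $g_k\in\HH$ with $|g_k-U_k|\le\delta$ on $\Omega$, and $\|g\|^2\le C(AK/\eps)^CR$. Finally,
\[
\int|g-\rho(Y)|_1\,d\nu\le3K\delta+K(K^2\delta+m_0)\le\eps/8.
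\]
Thus $\Psi(R,\eps/8)\le C(AK/\eps)^CR$ for $R\ge1$. Both conclusions follow from Section \ref{sec:criterion} and \eqref{eq:Phi}. \qed

\subsection{Proof of Theorem \ref{thm:flat}(i)}

Let $f\in C_c^\infty(\R^d)$. Since $0<\sigma,\sigma'<1$, an integration by parts gives
\begin{align*}
\int|\nabla\sigma(f)|^p&\le\int\sigma'(f)|\nabla f|^p=-\int\sigma(f)\operatorname{div}\big(|\nabla f|^{p-2}\nabla f\big)\\
&\le C\|\nabla f\|_{L^p}^{p-2}\|\nabla^2f\|_{L^{p/2}}\le C\|f\|_{H^s}^{d}.
\end{align*}
The last step uses the embeddings $H^{(d-1)/2}\subset L^{d+1}$ and $H^{(d-3)/2}\subset L^{(d+1)/2}$, both valid for $d\ge3$. By density the bound holds for all $f\in H^s(\R^d)$.

Next, $\nabla\rho_k(Y)=\sum_l\rho_k\rho_l\nabla(Y_k-Y_l)$ and $\rho_k\rho_l\le\sigma'(Y_k-Y_l)$ for $l\ne k$. Hence $|\nabla\rho_k(Y)|\le\sum_l|\nabla\sigma(Y_k-Y_l)|$, and $\int|\nabla\rho_k(Y)|^p\le C(K)\|Y\|^d$. By Lemma \ref{lem:smooth},
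\[
\Psi(R,\delta)\le C(K,\delta)R^{d/2}\qquad(R\ge1)
\]
for every $\nu$. Apply Section \ref{sec:criterion} with $\Phi(t)=\Lambda(1+t)^{d/2}$. \qed

\subsection{Proof of Theorem \ref{thm:flat}(ii)}

We code the classes by $y=\pm1$ and write $f=X_1-X_2$, so that the margin is $yf$. Constants $C$ may now depend on $\delta$, but not on the parameters $h$ and $\tau$ below.

\smallskip
\textbf{A pattern on the line.} For small $\zeta>0$ take the nodes $z_0=-\zeta$, $z_1=\zeta$, and $z_j=j$ for $2\le j\le d$. Let $c_j$ be proportional to $1/\prod_{k\ne j}(z_j-z_k)$, with $c_0=1$. These are the coefficients of a divided difference. They have signs $y_j=(-1)^j$ and satisfy
\begin{equation}\label{eq:moments}
\sum_jc_jz_j^k=0\qquad(0\le k<d).
\end{equation}
Give node $j$ the label $y_j$ and the weight $w_j=|c_j|(1+e^{y_jz_j})/W$, where $W$ makes the total weight $1$. As $\zeta\to0$ we have $c_1\to-1$ and $c_j\to0$ for $j\ge2$. Fix $\zeta$ so that $w_0+w_1\ge1-\delta/2$.

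The total weight $W_+$ of the even nodes exceeds $1/2$. Indeed, by \eqref{eq:moments} the measures $\sum|c_j|\delta_{z_j}$ over even and over odd $j$ have the same mass $n_0$ and the same mean. This mean is positive, as all odd nodes are. By Jensen's inequality,
\[
\sum_{j\text{ even}}|c_j|e^{z_j}>n_0>\sum_{j\text{ odd}}|c_j|e^{-z_j},
\]
which proves the claim. Put $b=\log(W_+/(1-W_+))>0$ and $\xi=\min\{b,\zeta\}/2$.

Consider the strictly convex function $F(u)=\sum_jw_j\log(1+e^{-y_ju_j})$ on $\R^{d+1}$, and the vectors $\mathbf b=(b,\dots,b)$ and $\mathbf z=(z_j)$. Then
\begin{equation}\label{eq:critical}
\sum_j\partial_jF(\mathbf b)=0,\qquad\partial_jF(\mathbf z)=-c_j/W.
\end{equation}
In particular $\nabla F(v)\cdot v=0$ for $v=\mathbf b$ and for $v=\mathbf z$. The constant $\mathbf b$ classifies the majority correctly, whereas $\mathbf z$ misclassifies both heavy nodes.

\smallskip
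\textbf{The training set.} Let $0<h\le1/(4d)$, and let $\pi$ be uniform on $\{x'\in\R^{d-1}:|x'|\le1/2\}$. With probability $2a$, draw $x'$ from $\pi$ and $j$ from the weights $w_j$, and take the object $(x',hz_j)$ with label $y_j$. With probability $1-2a$, take the object $x_*=(0,\dots,0,1)$ with label $+1$.

Write $u_f(x')=(f(x',hz_j))_j$. We claim that for all $f\in\HH$,
\begin{equation}\label{eq:blind}
\Big|\int\nabla F(\mathbf b)\cdot u_f\,d\pi\Big|\le Ch\|f\|,\qquad\Big|\int\nabla F(\mathbf z)\cdot u_f\,d\pi\Big|\le Ch^{d/2}\|f\|.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:critical}, we have $|\sum_j\partial_jF(v)e^{\mathrm i\lambda z_j}|\le C\min\{1,|\lambda|\}^k$, with $k=1$ for $v=\mathbf b$ and $k=d$ for $v=\mathbf z$. Fourier inversion in $x_d$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int_{\R^{d-1}}|\nabla F(v)\cdot u_f|^2dx'\le C\|f\|^2\int_\R\frac{\min\{1,|h\lambda|\}^{2k}}{(1+\lambda^2)^{(d+1)/2}}\,d\lambda.
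\]
The last integral is at most $Ch^2$ for $k=1$, because $d\ge3$, and at most $Ch^d$ for $k=d$. This proves \eqref{eq:blind}.

The unit ball of $\HH$ is precompact in $C(\Omega)$. So for each $h$ we may replace $\pi$ by a finitely supported measure, weakly close to it, for which \eqref{eq:blind} holds with $C$ doubled. The dataset is now a finite training set.

\smallskip
\textbf{Two plateaus.} For $v\in\{\mathbf b,\mathbf z\}$ let $D_v(u)=F(u)-F(v)-\nabla F(v)\cdot u$. This function is nonnegative, and by strict convexity it is bounded below by a positive constant on $\{|u-v|_\infty\ge\xi\}$. The loss is
\[
L=2aF(v)+2a\int\nabla F(v)\cdot u_f\,d\pi+\mathcal E_v(f),
\]
where
\[
\mathcal E_v(f)=2a\int D_v(u_f)\,d\pi+(1-2a)\log\big(1+e^{-f(x_*)}\big)\ge0.
\]

Let $0<\tau<1/2$ and $h\le\tau^3$. Fix a smooth $\psi$ with $\psi(x_*)=1$ that vanishes for $x_d\le1/4$. The functions
\[
f_{\mathbf b}=b+\psi\log(1/\tau),\qquad f_{\mathbf z}=x_d/h+\psi\log(1/\tau)
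\]
have $u_{f_v}=v$, and hence loss at most $2aF(v)+\tau$. Their squared norms are at most $C\log^2(1/\tau)$ and $Ch^{-2}$. Let $f_t$ be the gradient flow, so that $\|f_t\|^2\le2t$, and set $t_0=\tau^2h^{-2}$. Consider the two cases
\[
v=\mathbf b,\quad t=t_0;\qquad\qquad v=\mathbf z,\quad\tau^{-1}h^{-2}\le t\le\tau^2h^{-d}.
\]
In both, \eqref{eq:regret} gives $L(t)\le2aF(v)+C\tau$, and \eqref{eq:blind} bounds the linear term by $C\tau$. Therefore
\[
\mathcal E_v(f_t)\le C\tau,\qquad|L(t)-2aF(v)|\le C\tau.
\]

Fix $\tau$ small, depending on $a$ and $\delta$. Then $|u_{f_t}-v|_\infty<\xi$ outside a set of $\pi$-measure $\delta/2$, and $f_t(x_*)>\xi$ if $a<1/2$. At time $t_0$, the even nodes over the remaining $x'$ have margin greater than $b-\xi\ge\xi$. Hence
\[
\PP(G_\xi(t_0))\ge a(1-\delta/2)+1-2a\ge1-a-\delta.
\]
In the second case, the nodes $0$ and $1$ over the remaining $x'$ have margin less than $-\zeta+\xi\le-\xi$. Hence
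\[
\PP(B_{-\xi}(t))\ge2a(1-\delta/2)^2\ge2a-\delta,
\]
and the loss varies by at most $2C\tau\le\delta$ over this range of times. The range contains $[\tau^{-3}t_0,t_0^{d/2}]$. Every object other than $x_*$ is within $dh=d\tau t_0^{-1/2}$ of $\{x_d=0\}$. Take $C_1=\tau^{-3}$ with $\tau\le1/d$, and let $h\to0$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cover}}

Define $h(x)=\sup\{r\in(0,1]:r\,\omega(B(x,r))\le1\}$. Then $h\ge1/R$. The inclusion $B(x',r-|x-x'|)\subset B(x,r)$ shows that $h$ is $1$-Lipschitz. Choose a maximal family of disjoint balls $B(x_j,r_j/3)$ with $x_j\in\Omega$ and $r_j=h(x_j)/20$. It is finite, and $r_j\omega(2B_j)\le1$.

By maximality and the Lipschitz bound, the balls $B_j$ cover $\Omega$. If $4B_j$ meets $4B_k$, then $r_j\le\frac32r_k$, so a volume count bounds the overlap. Take smooth bumps $0\le\psi_j\le1$, equal to $1$ on $B_j$ and supported in $2B_j$, and put $\varphi_j=\psi_j\prod_{k<j}(1-\psi_k)$. These have the stated properties.

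It remains to bound $\sum1/r_j$. At most $C$ indices have $h(x_j)=1$. All the others satisfy $\omega(40B_j)\ge1/(40r_j)$. Among these, select one with the smallest radius, remove every $k$ for which $40B_k$ meets $40B_j$, and repeat. The indices removed with $j$ have $r_k\ge r_j$. By a volume count, at most $C$ of them have $2^nr_j\le r_k<2^{n+1}r_j$, for each $n\ge0$. So they contribute at most $C/r_j\le C\omega(40B_j)$ to the sum. The selected balls $40B_j$ are disjoint, and the total is at most $CR$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}

Rescale so that $B$ is the unit ball and $\sup_B|P|=1$. By equivalence of norms, all derivatives of $P$ are bounded by $C$ on $B$. Also, for $c_0$ small, at each point of $B$ some derivative of order at most $d$ has modulus at least $c_0$.

Put $w_k=b^{3^{d-k}}$ for $0\le k\le d$, so that $w_0=\theta$ and $w_{k-1}=w_k^3$. Suppose that $|P(x)|<\theta$. Let $k\ge1$ be the least order for which some derivative of that order has modulus at least $w_k$ at $x$. Then, for some derivative $Q$ of $P$ of order $k-1$ and for $w=w_k$, the point $x$ lies in
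\[
Z_Q=\{x\in B:\ |Q(x)|<w^3,\ \ |\nabla Q(x)|\ge w\}.
\]
There are at most $C$ such sets. Cover $Z_Q\cap T$ by the balls of radius $w^{3/2}$ centered at a maximal $w^{3/2}$-separated subset of it. These balls lie in $2B$ and have bounded overlap.

If $z$ is a center and $x\in Z_Q\cap B(z,w^{3/2})$, Taylor's formula gives $|\nabla Q(z)\cdot(x-z)|\le Cw^3$. So $x$ lies in a slab through $z$ of half-width $Cw^2$, where we may take $C\ge1$. The ratio of this half-width to the radius is $Cw^{1/2}\le Cb^{1/2}$, which is at most $1$ for $c_0$ small. The points to be counted have $\ell(x)\le\theta\le Cw^2$. Apply \eqref{eq:flat} in each ball and sum. \qed

\subsection{Proof of Corollary \ref{cor:width}}\label{sec:width}

We first show that on any fixed interval $[0,t_*]$, the logits on $T$ converge uniformly in probability to the gradient flow in $\HH^K$. The argument is the usual one \cite{ALS,COB}. We use two published facts.
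\begin{itemize}
\item The loss is locally Lipschitz and definable, so $\frac{d}{dt}L=-|\dot\alpha|^2$ almost everywhere along the flow \cite[Section 5]{DDKL}. Hence $|\alpha(t)-\alpha(0)|^2\le t_*\log K$.
\item Let a subscript $0$ denote initialization. For one output and one object, let $b^l$ be the gradient of the output with respect to $z^l$. Thus $b^l=\relu'(z^l)\odot v^l$ with $v^l=\sqrt{2/m}\,(W^{l+1})^{\mathsf T}b^{l+1}$. By the master theorem of \cite{Ya}, as $m\to\infty$ the empirical law of the entries of $z_0^l$ tends to a nondegenerate Gaussian, and the entries of $\sqrt m\,v_0^l$ have bounded empirical fourth moment. Moreover the Jacobians of the logits satisfy $J_0(x)J_0(x')^{\mathsf T}\to\Theta(x,x')I_K$.
\end{itemize}
The following estimates hold with probability tending to $1$, uniformly on a fixed ball around $\alpha(0)$, with constants independent of $m$. The matrices $W^l$ have operator norm at most $C\sqrt m$. Induction on $l$ gives $|z^l|\le C\sqrt m$ and $|z^l-z_0^l|\le C$. So $\relu'(z^l)$ and $\relu'(z_0^l)$ differ in $o(m)$ entries, and by the fourth moment bound $v_0^l$ has norm $o(1)$ on these entries. Downward induction on $l$ gives $|b^l-b_0^l|=o(1)$.

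The blocks of the Jacobian are $b^1\otimes\tilde x$ and $b^{l+1}\otimes\sqrt{2/m}\relu(z^l)$. So the Jacobian is $J_0+o(1)$ almost everywhere on the ball. It follows that, with $e_k$ the basis vectors of $\R^K$,
\[
\dot X(x)=-\sum_{x'\in T}\nu(x')\,\Theta(x,x')\big(\rho(X(x'))-e_{i(x')}\big)+o(1),
\]
and Gronwall's lemma gives the convergence.

Since $\HH$ interpolates any values on $T$, \eqref{eq:regret} lets us choose $t_*$ with $L(t_*)<\eps\log2$ for the limiting flow. On $[0,t_*]$ the corollary follows from Theorem \ref{thm:main} and the convergence. After $t_*$, the loss of the finite network stays below $\eps\log2$.

Finally, $1-\acc_\eta\le L/\log2$ because $\eta\le1$. Indeed, if $\delta X>0$ then $1-\rho_i(X/\eta)\le1-\rho_i(X)\le-\log\rho_i(X)$, and otherwise $-\log\rho_i(X)\ge\log2$. So $\acc_\eta(t)\ge1-\eps$ for all $t\ge t_*$. \qed

\subsection{Proof of Corollary \ref{cor:test}}

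By Section \ref{sec:verify}, with probability at least $1-\eps/2$ the sample satisfies the hypotheses of Theorem \ref{thm:main}, with $A$ independent of $N$. It suffices to show that, with probability at least $1-\eps/2$, the training and test values of $\acc_\eta(Y)$ differ by at most $\eps$ for all $Y$ with $\|Y\|^2\le R=c'N^{(d+1)/d}$. Constants may now depend on $K$.

Let $\eps'=\eps/4$, and cover $\Omega$ by a grid of $n\le Ch^{-d}$ cubes of side $h\le1$. Call a cube bad if $Y$ is not uniformly within $\eta\eps'$ of a vector $P$ of polynomials of degree at most $d$ on it. By \eqref{eq:BH} there are at most $ChR/(\eta\eps')^2$ bad cubes. Their test mass is at most $\eps'$ if $R\le c''h^{-(d+1)}$.

Let $F^0$ and $F^1$ equal $\rho_i(P(x)/\eta)$ on the other cubes, and equal $0$ and $1$ respectively on the bad cubes. Then
\[
F^0-\eps'\le\rho_i(Y/\eta)\le F^1+\eps',
\]
and the test means of $F^0$ and $F^1$ differ by at most $\eps'$.

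By the Gumbel representation, $F^0$ and $F^1$ are averages of indicators of sets that, on each cube and for each class, are defined by $K-1$ polynomial inequalities of degree at most $d$. These sets form a class of VC dimension at most $Cn$. The expected supremum, over this class, of the difference between training and test mass is at most $C\sqrt{n/N}$ \cite[Section 8.3]{Ve}. Take $h^{-d}$ to be a small multiple of $N$. By Markov's inequality the supremum is at most $\eps'$ with probability at least $1-\eps/2$. The four errors $\eps'$ add up to $\eps$. \qed

\end{document}
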